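# Carbon Copying Onto Dirty Paper: A Short Proof, and the Exact Capacity for Symmetric Gaussian Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** One message is sent to several receivers. Each suffers an additive interference that only the transmitter knows, noncausally. For two receivers with independent white Gaussian interferences of equal power, Khisti, Erez, Lapidoth and Wornell proved two upper bounds on capacity and one lower bound, and showed that these meet in certain limits.

We replace both converses by one short argument, in which the receivers are told the average of the interferences. The resulting bound implies both earlier upper bounds and equals the earlier lower bound at all signal and interference powers, so it determines the capacity. We also give a short, complete proof of achievability.

The same arguments give the capacity for any number of receivers with equal noise powers, provided the Gaussian interferences have a common variance and a common pairwise correlation.

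## I. Introduction

Gel'fand and Pinsker [2] found the capacity of a channel whose state is known noncausally to the encoder alone. Costa [3] showed that an additive Gaussian state of this kind costs nothing on the Gaussian channel.

The picture changes when one message must reach two receivers with different interferences. Steinberg and Shamai [4] conjectured that time-sharing becomes optimal as independent Gaussian interferences grow strong. Khisti, Erez, Lapidoth and Wornell [1] proved this, and found the capacity in the limit of high signal power. Both conclusions follow from their main Gaussian result, the upper and lower bounds of [1, Thms. 3 and 4]. The two upper bounds have separate proofs. One uses a rate-distortion estimate. The other uses an auxiliary channel with a single interference and two lemmas on common randomness.

The closest later works are those of Piantanida and Shamai and of Rini and Shamai.

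- Piantanida and Shamai [5, Lemma 4.2] treated interferences that are multiples of one sequence, and kept track of the correlation between that sequence and the input. For opposite interferences, their bound is tight at intermediate interference power.
- Rini and Shamai [6], [7] tightened the converse by revealing part of the interference to the receivers, including the shared component of positively correlated interferences. For two independent interferences they have a short proof that locates the capacity within one bit. Its additive constants prevent it from giving the limits found in [1].

Our observation is that the average of the interferences should be revealed *even when they are independent*. The two receivers are then left with opposite interferences, and the parallelogram law bounds their total received power without loss. A single application of Fano's inequality now suffices. The rate-distortion estimate, the auxiliary channel and the common-randomness lemmas are not needed, and the bound is exact. To our knowledge, the exact capacity has not been given before.

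The other ingredients of the converse are borrowed. Adding the receivers' Fano bounds and passing to sum and difference coordinates come from [1]. Choosing the joint law of the noises is Sato's device [8], also used in [1]. Revealing excess interference comes from [6], [7].

Section II fixes the model. Section III treats the two-receiver binary channel briefly. Section IV contains the Gaussian results, and Section V concludes. The Gaussian converses are proved in the Appendices.

## II. Multicast Channel Model

Sequences have length $n$, and we omit the superscript. Logarithms are to base 2. The *power* of a white Gaussian sequence is its variance per symbol.

**Definition 1.** In the $K$-receiver Gaussian multicast channel, receiver $k$ observes
$$Y_k=X+S_k+Z_k,\qquad k=1,\dots,K.$$
The interference $S=(S_1,\dots,S_K)$ is zero-mean, jointly Gaussian and i.i.d. over time. The noises $Z_k$ are white Gaussian of unit power. The uniform message $W$, the interference $S$ and the noises are independent. The input $X$ is a function of $(W,S)$ and satisfies $E\|X\|^2\le nP$, where $P>0$.

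**Definition 2.** A rate $R$ is achievable if there are codes with $2^{nR}$ messages for which the probability that some receiver misdecodes $W$ tends to zero. The capacity $C$ is the supremum of such rates.

Throughout, we write
$$A=\frac1K\sum_{k=1}^K S_k,\qquad D_k=S_k-A .$$

## III. Noiseless Binary Case

In this section $K=2$ and $Y_k=X\oplus S_k$. The pair of binary interferences is i.i.d. over time, and there is no power constraint. Let $\eta$ be the entropy per symbol of $\Delta=S_1\oplus S_2$.

**Theorem 1** ([1, Thm. 1]). *The capacity of this channel is $1-\eta/2$.*

*Proof.* The converse is that of [1], and it is the model for the Gaussian one. Since $Y_1\oplus Y_2=\Delta$ is independent of $W$, Fano's inequality gives
$$2nR-o(n)\le I(W;Y_1)+I(W;Y_2)\le 2n-H(Y_1,Y_2|W)\le 2n-n\eta .$$

For achievability we use syndromes, in the manner of Wyner [14]. For each $\delta>0$ there are binary matrices $F$, with $m$ columns and at most $m(\eta+\delta)$ rows, such that an $m$-block of $\Delta$ can be recovered from $F\Delta$ with probability tending to one [13]. Take as codewords the pairs $(b_1,b_2)$ of $m$-blocks with $Fb_1=Fb_2$. This code has rate at least $1-(\eta+\delta)/2$.

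Send $b_1\oplus S_1$ and then $b_2\oplus S_2$. Receiver 1 sees $b_1$ and $b_2\oplus\Delta$. From these it computes $F\Delta$, then $\Delta$, then $b_2$. Receiver 2 acts symmetrically. ∎

## IV. Gaussian Case

Unless stated otherwise, $K=2$ and $S_1,S_2$ are independent, each of power $Q>0$. Then $D_1=-D_2$ has power $q=Q/2$ and is independent of $A$.

**Theorem 2.** *If $a,b>0$, $a\le 1$ and $a+b\le 1+q$, then*
$$C\le \frac12\log\frac{P+a+b}{2\sqrt{ab}}. \tag{1}$$

The proof is in Appendix A. It reduces the two outputs to $X+N+V$ and $X+N-V$, where the noise $N$ has power $a$ and the residual interference $V$ has power $b$.

We state the lower bound for general $K$, since the proof is no longer.

**Theorem 3.** *For any $K$ and any interference covariance, suppose that each $D_k$ has power at most $q$. Then for $1\le t\le 1+P$,*
$$C\ge R(t):=\frac12\log\frac{1+P+q}{t+q}+\frac1{2K}\log t. \tag{2}$$

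The two layers and the time-sharing below are those of [1], and the scaling is Costa's. As in dirty paper coding for broadcast channels [12], the second layer treats the first as known interference, so no stripping is required. The bins are Poisson processes, which have been used as codebooks in [10], [11]. Their translation invariance does the work of the lattice dither in [9].

*Proof.* Take $P_0,P_1>0$ with $P_0+P_1<P$. Put $N_0=P_1+q+1$ and $N_1=1$. For $\ell=0,1$, let $\alpha_\ell=P_\ell/(P_\ell+N_\ell)$ and choose
$$r_\ell>\frac{P_\ell N_\ell}{P_\ell+N_\ell},\qquad R_\ell<\frac12\log\frac{P_\ell}{r_\ell}.$$
This permits any rate $R_\ell<\frac12\log(1+P_\ell/N_\ell)$.

Fix a receiver $j$. We construct a code that delivers a message $W_0$ of rate $R_0$ to everyone, and a message $W_1$ of rate $R_1$ to receiver $j$. Let $B(r)\subset\mathbb R^n$ be the ball of radius $\sqrt{nr}$ about the origin.

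**Codebook Generation:** For each layer $\ell$ and each value of $W_\ell$, draw an independent homogeneous Poisson process in $\mathbb R^n$, called a bin. Its intensity is such that $B(P_\ell)$ contains $n$ points on average.

**Encoding:** For $\ell=0$ and then $\ell=1$, let $U_\ell$ be the point of the bin of $W_\ell$ nearest to $\alpha_\ell T_\ell$, and set $X_\ell=U_\ell-\alpha_\ell T_\ell$. Here
$$T_0=A,\qquad T_1=X_0+S_j .$$
Send $X_0+X_1$ if it lies in $B(P)$, and send zero otherwise.

**Decoding:** To decode layer $\ell$ from an output $Y$, declare the unique message whose bin meets $\alpha_\ell Y+B(r_\ell)$.

**Error Analysis:** Each $X_\ell$ lies in $B(P_\ell)$ with probability $1-e^{-n}$. The law of a bin is invariant under translations and rotations. Hence $X_0$, $X_1$ and $(S,Z_1,\dots,Z_K)$ are mutually independent, and each $X_\ell$ has a uniformly distributed direction.

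The cosine between a uniform direction and an independent vector has mean square $1/n$. So every cross term involving $X_0$ or $X_1$ below is $o(n)$ in probability. In particular, $X_0+X_1\in B(P)$ with probability tending to one, and we may analyze the code as if $X_0+X_1$ were always sent.

A receiver $k$ that must decode layer $\ell$ sees $Y=X_\ell+T_\ell+E_\ell$, where
$$E_0=X_1+D_k+Z_k,\qquad E_1=Z_j .$$
In both cases $E_\ell$ is independent of $X_\ell$. By the law of large numbers, $\|E_\ell\|^2\le nN_\ell+o(n)$ in probability. Therefore
$$\|U_\ell-\alpha_\ell Y\|^2=\|(1-\alpha_\ell)X_\ell-\alpha_\ell E_\ell\|^2\le n\frac{P_\ell N_\ell}{P_\ell+N_\ell}+o(n),$$
so the correct bin meets the decoding ball with probability tending to one.

Given the messages, the other bins are independent of $Y$. The expected number of their points in the decoding ball is at most
$$2^{nR_\ell}\,n\,(r_\ell/P_\ell)^{n/2}\to0 .$$
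Thus some fixed choice of bins has vanishing error probability. It obeys the power constraint by construction.

Finally, use these codes for $j=1,\dots,K$ in turn, with a fresh $W_0$ each time and the same $W_1$. Every receiver obtains rate $R_0+R_1/K$. Letting $P_1\to t-1$ and $P_0\to1+P-t$ gives (2). ∎

The two bounds coincide.

**Corollary 1.** *For two receivers with independent interferences of power $Q=2q$,*
$$
C=\begin{cases}
\dfrac12\log\dfrac{1+P+q}{1+q}, & q\le1,\\[2mm]
\dfrac12\log\dfrac{1+P+q}{2\sqrt q}, & 1\le q\le 1+P,\\[2mm]
\dfrac14\log(1+P), & q\ge 1+P .
\end{cases}\tag{3}
$$

*Proof.* In the three cases, substitute respectively
$$(a,b,t)=\Big(\tfrac{1+q}2,\ \tfrac{1+q}2,\ 1\Big),\qquad (1,\ q,\ q),\qquad (1,\ 1+P,\ 1+P).$$
Each choice is admissible and makes both (1) and (2) equal to (3). ∎

Expression (3) is the lower bound of [1, Thm. 4]. We next recover the two upper bounds of that paper in their stated form. Only the converse half of Corollary 1 is used.

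**Corollary 2** ([1, Thm. 3]). *Let $M=1+P+Q+2\sqrt{PQ}$. Let $\tau=(1+Q/4)^2$ for $Q<4$, and $\tau=Q$ for $Q\ge4$. Then $C\le\min\{R_+^{\rm I},R_+^{\rm II}\}$, where*
$$R_+^{\rm I}=\frac14\log\frac{(1+P)M}{\tau},\qquad
R_+^{\rm II}=\begin{cases}
\frac12\log\frac{M}{1+Q/2}, & Q\le2,\\[1mm]
\frac12\log\frac{M}{\sqrt{2Q}}-\left[\frac14\log\frac{Q}{2P+2}\right]^+, & Q>2 .
\end{cases}$$

*Proof.* For $Q\le2(1+P)$, the bound $R_+^{\rm II}$ is (3) with $1+P+q$ increased to $M$. For larger $Q$, it equals $\frac14\log(1+P)+\frac12\log(M/Q)$, which also exceeds (3).

For $R_+^{\rm I}$, put $p=1+P$. Expression (3) equals $R(t)$ for some $t\in[1,p]$. The function
$$\frac{(x+q)^2}{x(x+Q)}=1+\frac{q^2}{x(x+Q)}$$
decreases for $x>0$, and $\tau\le1+Q$. Hence
$$2^{4R(t)}=\frac{t(p+q)^2}{(t+q)^2}\le\frac{p(p+Q)}{t+Q}\le\frac{pM}{\tau}.\qquad ∎$$

### Some Further Remarks

1. *High signal power.* Fix $Q$ and let $P\to\infty$ in (3). Then $C=\frac12\log\frac{P}{1+Q/2}+o(1)$ for $Q\le2$, and $C=\frac12\log\frac P{\sqrt{2Q}}+o(1)$ for $Q>2$. These are the expansions in [1, Cor. 1].

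2. *Strong interference.* Time-sharing is the choice $t=1+P$. By (3), it achieves capacity as soon as $Q\ge2(1+P)$. The limit conjectured in [4] and proved in [1] is therefore reached at finite interference power.

### A. More Receivers and Correlated Interferences

The converse uses only the symmetry of the interferences, so it extends to the model whose capacity was approximated within a constant in [7].

**Theorem 4.** *Suppose that $K\ge2$ and that the interferences have a common variance and a common pairwise correlation. Let $Q_d$ be the power of $S_1-S_2$, and put $\theta=Q_d/(2K)$ and $q=(K-1)\theta$. Then*
$$C=R(t^*),\qquad t^*=\min\{\max\{\theta,1\},\,1+P\},$$
*with $R(t)$ as in (2).*

*Proof.* Each $D_k$ has power $q$, so Theorem 3 gives achievability. The converse is in Appendix B. ∎

For independent interferences of power $Q$, we have $\theta=Q/K$. Since $R(t)$ is strictly decreasing for $t>\theta$, time-sharing is then optimal if and only if $Q\ge K(1+P)$.

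For two interferences of unequal power, Theorem 3 still applies with $q=Q_d/4$. It gives the rate of [1, Thm. 6] without the common randomness assumed there. We do not claim that this rate is the capacity in that case.

## V. Concluding Remarks

The gap between the Gaussian bounds of [1] was due entirely to the converse. Revealing the average interference shortens that converse and closes the gap, so the two-layer scheme of [1] is optimal for two independent interferences of equal power.

Our converse needs the average $A$ to be independent of the differences $D_k$, and this can fail for a general covariance. We have not addressed that case, feedback, or the binary channel with more than two receivers.

## Appendix A: Proof of Theorem 2

Consider codes of rate $R$ with vanishing error probability, and write $D=D_1=-D_2$.

The error probability of each decoder depends only on the law of its own noise. We may therefore take
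$$Z_1=N+Z',\qquad Z_2=N-Z',$$
where $N$ and $Z'$ are independent white Gaussian sequences of powers $a$ and $1-a$.

The sequence $D+Z'$ has power $\sigma=1+q-a\ge b$. Split it as $V+V'$, with $V$ and $V'$ independent and $V$ of power $b$. Explicitly, take $V=(b/\sigma)(D+Z')+\xi$, where $\xi$ is a fresh white Gaussian sequence of power $b(1-b/\sigma)$.

Reveal $G=(A,V')$ to both receivers. Then $W$, $G$ and $V$ are mutually independent, and $N$ is independent of $(W,G,V,X)$. Given $G$, the outputs $Y_1$ and $Y_2$ are equivalent to
$$Y_+=X+N+V,\qquad Y_-=X+N-V .$$
Since $G$ is independent of $W$, Fano's inequality gives $nR-o(n)\le I(W;Y_\pm|G)$. Adding the two inequalities and using subadditivity of entropy,
$$2nR-o(n)\le h(Y_+)+h(Y_-)-h(Y_+,Y_-|W,G).\tag{4}$$

By the parallelogram law,
$$E\|Y_+\|^2+E\|Y_-\|^2=2E\|X+N\|^2+2E\|V\|^2\le2n(P+a+b).$$
The Gaussian maximum-entropy bound and the concavity of the logarithm therefore give
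$$h(Y_+)+h(Y_-)\le n\log\big(2\pi e(P+a+b)\big).\tag{5}$$

The linear map from $(V,X+N)$ to $(Y_+,Y_-)$ has determinant of modulus $2^n$. Hence
$$
\begin{aligned}
h(Y_+,Y_-|W,G)&=n+h(V|W,G)+h(X+N|W,G,V)\\
&\ge n+h(V)+h(N)\\
&=n\log\big(2\pi e\cdot2\sqrt{ab}\big),
\end{aligned}\tag{6}
$$
where the inequality follows by conditioning the last term on $X$ as well. Substituting (5) and (6) into (4) proves (1). ∎

## Appendix B: Proof of the Converse in Theorem 4

Call a white Gaussian $K$-tuple *balanced* if its covariance is a multiple of the orthogonal projection onto the hyperplane $\sum_kx_k=0$. By the symmetry assumption, $(D_k)$ is balanced, has power $q$ in each component, and is independent of $A$.

Let $a,b>0$ satisfy $a\le1$ and $a+(K-1)b\le1+q$. Take $Z_k=N+Z'_k$, where $N$ has power $a$ and $(Z'_k)$ is an independent balanced tuple of power $1-a$ per component. As in Appendix A, split $(D_k+Z'_k)$ into independent balanced tuples $V$ and $V'$, where each $V_k$ has power $(K-1)b$.

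Reveal $G=(A,V')$. The outputs reduce to $\tilde Y_k=X+N+V_k$, and
$$KnR-o(n)\le\sum_kh(\tilde Y_k)-h(\tilde Y_1,\dots,\tilde Y_K|W,G).$$

Since $\sum_kV_k=0$, the cross terms cancel in $\sum_k E\|\tilde Y_k\|^2$. Thus
$$\sum_kh(\tilde Y_k)\le\frac{Kn}2\log\big(2\pi e(P+a+(K-1)b)\big).$$

Now pass to an orthonormal basis of $\mathbb R^K$ whose first vector is $(1,\dots,1)/\sqrt K$. The tuple $(\tilde Y_k)$ becomes $\sqrt K(X+N)$ together with the $K-1$ remaining coordinates of $V$. These coordinates are independent and have power $Kb$. As in (6),
$$h(\tilde Y_1,\dots,\tilde Y_K|W,G)\ge\frac n2\log(2\pi eKa)+\frac{(K-1)n}2\log(2\pi eKb).$$

Consequently,
$$R\le\frac12\log\frac{P+a+(K-1)b}{K\,a^{1/K}\,b^{(K-1)/K}}.$$
Choose $a=b=(1+q)/K$ if $\theta\le1$, and $(a,b)=(1,t^*)$ if $\theta>1$. Each choice is admissible and makes the right side equal to $R(t^*)$. ∎

## References

[1] A. Khisti, U. Erez, A. Lapidoth and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, no. 5, pp. 1814–1827, 2007; arXiv:cs/0511095.

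[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, pp. 19–31, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, pp. 439–441, 1983.

[4] Y. Steinberg and S. Shamai, "Achievable rates for the broadcast channel with states known at the transmitter," in *Proc. IEEE ISIT*, 2005, pp. 2184–2188.

[5] P. Piantanida and S. Shamai, "On the capacity of compound state-dependent channels with states known at the transmitter," arXiv:1004.4917, 2010.

[6] S. Rini and S. Shamai, "On the capacity of the carbon copy onto dirty paper channel," arXiv:1707.02398, 2017.

[7] S. Rini and S. Shamai, "The carbon copy onto dirty paper channel with statistically equivalent states," arXiv:1602.02206, 2016.

[8] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

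[9] U. Erez, S. Shamai and R. Zamir, "Capacity and lattice strategies for canceling known interference," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3820–3833, 2005.

[10] V. Anantharam and F. Baccelli, "Information-theoretic capacity and error exponents of stationary point processes under random additive displacements," arXiv:1012.4924, 2010.

[11] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021.

[12] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[13] P. Elias, "Coding for noisy channels," *IRE Conv. Rec.*, part 4, pp. 37–46, 1955.

[14] A. D. Wyner, "Recent results in the Shannon theory," *IEEE Trans. Inf. Theory*, vol. 20, no. 1, pp. 2–10, 1974.
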